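# Efficient parametric estimation with monotone surrogate data: a two-thirds law

Claude

*Autonomous unpublished manuscript*

**Summary.** An outcome follows a correctly specified parametric model. It is recorded, with known probabilities of a common order, on about $m$ of $N$ units, whereas a surrogate with an unspecified law is recorded on all of them. We ask how large $m$ must be for the full semiparametric bound to be attainable, as opposed to the bound within the class that the score generates. We construct an estimator that learns both the estimating function and its augmentation. With outcomes missing completely at random, finitely many covariate values and a score of bounded variation, it attains the full bound uniformly over all stochastically monotone surrogates when $m/N^{2/3}\to\infty$. The surrogate law needs no smoothness. For a smooth one-parameter model with a continuous outcome, no covariate and a bounded increasing score, this condition is also necessary, and the least possible worst case inefficiency is of order $1+N/m^{3/2}$. For a scalar parameter, a monotone score, a monotone surrogate and finitely many covariate values, the estimator is locally minimax up to a constant factor, however large $N/m$ is.

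*Keywords*: Efficiency bound; Local minimax risk; Missing values; Subsample averaging; Surrogate outcome

## 1. Introduction

Many studies can afford the true outcome only on a validation subsample but hold a cheap surrogate for every unit. When the surrogate comes from administrative records or from a prediction algorithm, the subsample may be a minute part of the data. It is then unclear whether the usual efficiency bound describes anything that an estimator can do.

Let $Y$ be a real outcome with conditional density $f(y|x,\beta)$ given a covariate vector $X$, where $\beta\in\mathbb R^p$. Write $U$ for the score at the true value. The target is $\tau=c^{\rm T}\beta$ with $|c|=1$. The law of the surrogate vector $S$ given $(Y,X)$ is arbitrary. We observe $N$ independent copies of $(\delta,\delta Y,S,X)$, where $P(\delta=1|Y,S,X)=w(S,X)$ is known and
$$\rho\le w\le\kappa\rho \tag{1}$$
for a fixed $\kappa$. Put $m=N\rho$. The outcome is missing completely at random (MCAR) when $w\equiv\rho$.

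For a pair $u=(h,\psi)$ of functions $h(y,x)$ and $\psi(s,x)$, let
$$\varphi_u=\frac{\delta}{w}h(Y,X)-\frac{\delta-w}{w}\psi(S,X).$$
Then $\varphi_u-E_\beta[h|X]$ is an unbiased estimating function. Define
$$D(h)=E[hU],\qquad Q(h)=E[h^2]+E[(w^{-1}-1)\operatorname{var}(h|S,X)].$$
The minimum of $E[\varphi_u^2]$ over $\psi$ is $Q(h)$, reached at $\psi=E[h|S,X]$. By Robins *et al.* (1994), the semiparametric variance bound for $\tau$ is
$$V^*=\inf\{Q(h)/N:D(h)=c\}. \tag{2}$$

Chen *et al.* (2008) took $h$ to be linear in $U$ and used empirical likelihood to guard against a poor working function $\psi$. Their efficiency statement is confined to this class, whose best variance we call $V_U$. Like Chen and Chen (2000), they regarded the general solution as impractical because it involves an integral equation. The class is all that there is if $U$ merely defines $\beta$ through its mean. If $U$ is the score of a correct model, as in their motivating discussion, every $h$ is available. This leads to our question: when can bound (2) be reached without a working model for the surrogate?

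Chen and Breslow (2004) and Yu and Nan (2006) found closed form efficient scores for conditional mean models. Tao *et al.* (2017) obtained efficient sieve estimators in a related two-phase problem, under smoothness conditions and a fixed design. Work on prediction-powered inference establishes efficiency for a given estimating function at a fixed law (Ji *et al.*, 2025; Lee and Kim, 2026). Kallus and Mao (2020) allowed $m/N\to0$ in a nonparametric model, where the rate remains $m^{-1/2}$. We know of no result that attains bound (2) uniformly over non-smooth surrogate laws, or that determines the validation size that this requires.

We obtain both for monotone surrogates. The main tool is an oracle inequality that is free of logarithmic factors, which is what makes the threshold exact. Section 2 describes the estimator and Section 3 states the results. Section 4 measures the gain over $V_U$ and Section 5 concludes. Conditions and proofs are in Appendix A.

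## 2. Method proposed

A rectangle is a product of intervals, which may be unbounded or degenerate. Let $\|h\|$ be the infimum of those $B$ for which $h$ is a uniform limit of finite sums $\sum a_j1_{A_j}$, with rectangles $A_j$ and $\sum|a_j|\le B$. This is a variation norm of the kind used by Benkeser and van der Laan (2016). A monotone function of one variable satisfies $\|h\|\le3\|h\|_\infty$. Put $\|u\|=\|h\|+\|\psi\|$.

Choose $\varepsilon\in(0,1/20]$ with $m\ge\varepsilon^{-4}$, and set
$$n=\lfloor\varepsilon N\rfloor,\qquad\lambda=1/(\varepsilon^2m).$$
Divide the sample into parts of sizes $n$, $n$ and $N-2n$.

The first part supplies initial estimates. Let $P_n$ denote its average and let $h^\circ$ be a fixed vector of functions whose mean identifies $\beta$ (condition 3). Let $\tilde\beta$ minimize
$$|P_n\{\delta h^\circ/w-E_b[h^\circ|X]\}|$$
over $b$ in the parameter set $\mathcal B$. With $\dot f=\partial f/\partial\beta$, put
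$$\tilde D(h)=P_n\int h(y,X)\dot f(y|X,\tilde\beta)\,d\nu(y),$$
where $\nu$ is the dominating measure.

The second part selects $u$. Let $n_l=\lfloor0.9^ln/20\rfloor$, and let $k$ be the largest $l$ with $n_l\ge1$. Form $2k$ disjoint blocks, labelled $(l,+)$ and $(l,-)$, each of size $n_l$. Write $P_{l,\pm}$ for their averages. Set
$$\theta=\tfrac34+\varepsilon,\qquad\omega_l=\theta^{l-1}/4,$$
so that $\sum\omega_l\le(1-4\varepsilon)^{-1}$. For each $\sigma\in\{+,-\}^k$, let $u_\sigma$ minimize
$$F_\sigma(u)=N^{-1}\sum_{l=1}^k\omega_lP_{l,\sigma_l}\varphi_u^2+\lambda^2\|u\|^2\quad\text{subject to }\tilde D(h)=c. \tag{3}$$
Any measurable choice within a factor $1+\varepsilon$ of the infimum will do, provided that it uses only the data that enter problem (3). Let
$$\hat u=(\hat h,\hat\psi)=2^{-k}\sum_\sigma u_\sigma .$$
If the constraint is infeasible, take $\hat u=0$.

The third part gives the estimator
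$$\hat\tau=c^{\rm T}\tilde\beta+\frac1{N-2n}\sum_{i>2n}\{\varphi_{\hat u,i}-E_{\tilde\beta}[\hat h|X_i]\}, \tag{4}$$
which is then projected onto the interval $c^{\rm T}\mathcal B$.

Minimizing an estimated variance over $\psi$ goes back at least to Rubin and van der Laan (2008). Problem (3) does so over $h$ also. The averaging over $\sigma$ addresses a risk in this larger search: some pair may agree on the complete observations by chance. General bounds for a single minimizer pay for this with logarithmic factors (Srebro *et al.*, 2010). Hanneke (2016) removed the corresponding factor in classification by voting over overlapping subsamples; see also Larsen (2023). Lemma 1 adapts that idea to averages and squared loss.

## 3. Main results

Write $\operatorname{MSE}_P$ for mean-squared error under the law $P$. Define
$$R=\inf_{D(h)=c}\left\{\frac{Q(h)}N+\frac{\|h\|_\infty^2}{m^2}\right\},\qquad R_\varepsilon=\inf_{u:\,D(h)=c}\left\{\frac{E[\varphi_u^2]}N+\lambda^2\|u\|^2\right\}.$$
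Clearly $V^*\le R\le R_\varepsilon$. The letter $C$ denotes constants that depend only on the dimensions and on the fixed quantities in the assumptions. They do not depend on $m$, $N$, $\varepsilon$ or the surrogate law.

**Theorem 1.** Under conditions 1–3, for every surrogate law,
$$\operatorname{MSE}_P(\hat\tau)\le(1+C\varepsilon)R_\varepsilon .$$

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, computed for one observation. Let $\mathcal N(P)$ consist of the laws $P'$ in the model that have the same covariate distribution as $P$ and satisfy $NH^2(P,P')\le1$. The local minimax risk is
$$\mathcal R(P)=\inf_T\sup_{P'\in\mathcal N(P)}\operatorname{MSE}_{P'}(T).$$
The estimator $T$ in this definition may be tailored to $P$.

**Theorem 2.** Suppose that conditions 1–3 hold, $m\ge1$ and $\beta$ is at distance at least $m^{-1/2}$ from the boundary of $\mathcal B$. Then $\mathcal R(P)\ge R/C$ for every surrogate law.

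The second term in $R$ has no counterpart in bound (2). It arises because the outcomes of a fraction $1/m$ of the population can be changed without reliable detection. The proof is a duality argument in the spirit of Donoho and Liu (1991) and Polyanskiy and Wu (2019).

Call $P$ *monotone* if $S$ is real and, for each $x$,

(a) the law of $S$ given $Y=y$ is stochastically increasing in $y$, and

(b) the law of $Y$ given $S=s$ is stochastically increasing in $s$.

This covers every surrogate with a monotone likelihood ratio. Examples are a positively associated binary pair, an ordered grouping of $Y$, and $Y$ plus independent log-concave noise.

**Theorem 3.** In addition to the assumptions of theorem 2, let $p=1$, let $X$ take finitely many values and let $U$ be monotone in $y$ for each $x$. Take $\varepsilon=1/20$ and $m\ge20^4$. Then, for every monotone $P$,
$$R/C\le\mathcal R(P)\le\sup_{P'\in\mathcal N(P)}\operatorname{MSE}_{P'}(\hat\tau)\le CR .$$

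Thus one estimator is optimal up to a constant at each monotone law separately, with no restriction on $N/m$.

We now turn to exact efficiency. Define the least worst case inefficiency
$$\Gamma(m,N)=\inf_T\ \sup_{P\text{ monotone}}\frac{\operatorname{MSE}_P(T)}{V^*(P)} .$$

**Theorem 4.** Suppose that conditions 1–3 hold and the outcome is MCAR.

(a) Let $X$ take finitely many values. Let the score be uniformly bounded, with uniformly bounded variation in $y$. If $\varepsilon=(N^2/m^3)^{1/5}\le1/20$, then, for every monotone $P$,
$$\operatorname{MSE}_P(\hat\tau)\le\{1+C(N^2/m^3)^{1/5}\}V^* .$$

(b) Suppose that condition 4 also holds; it specifies a smooth one-parameter model with a continuous outcome, no covariate and a bounded increasing score. Then, for all sufficiently large $m$ and all $N\ge m$,
$$C^{-1}(1+N/m^{3/2})\le\Gamma(m,N)\le C(1+N/m^{3/2}).$$
Moreover, as $m\to\infty$,
$$\Gamma(m,N)\to1\quad\text{if and only if}\quad m/N^{2/3}\to\infty .$$

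The normal location model has an unbounded score. For this model, the end of Appendix A.4 shows that $\hat\tau$ attains the bound uniformly over monotone laws if $N^2\log(N)/m^3\to0$.

The exponent has a simple heuristic explanation. Suppose that $S$ flags exactly the largest fraction $t$ of the outcomes. Bound (2) credits the flags with information of order $Nt$, which matters once $t$ is of order $m/N$. The flagged proportion has sampling error $(t/N)^{1/2}$, but the complete observations locate the cut-off only to within probability $1/m$. The credit is fully earned only if $t\gg N/m^2$. This covers every $t$ that matters precisely when $m^3\gg N^2$.

## 4. Comparison with the class generated by the score

In this section $p=1$, $c=1$ and the outcome is MCAR, so that
$$V_U=\frac{Q(U)}{N(E[U^2])^2}.$$
Let $Kh=E[E[h|S,X]|Y,X]$. This is the transition operator of the data augmentation chain, which draws a surrogate given the outcome and then an outcome given the surrogate (Liu *et al.*, 1994). It is self-adjoint with spectrum in $[0,1]$. We have $Q(h)=E[hMh]$, where
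$$M=\rho^{-1}\{I-(1-\rho)K\},\qquad M^{-1}=\rho\sum_{j\ge0}(1-\rho)^jK^j, \tag{5}$$
and hence $1/V^*=NE[UM^{-1}U]$.

The spectrum of $M$ lies in $[1,1/\rho]$, so Kantorovich's inequality gives
$$V_U/V^*\le(1+\rho)^2/(4\rho).$$
Equality holds when $S$ is a function of $(Y,X)$ and $E[U|S,X]$ carries half the variance of $U$. The bound is 1.04 at $\rho=0.68$, the response rate in the election data of Chen *et al.* (2008), and 25.5 at $\rho=0.01$. The restriction to the score therefore matters mainly when complete observations are scarce.

Put
$$J=\sum_{j\ge0}E[UK^jU]\in(0,\infty].$$

**Proposition 1.** Assume conditions 1–3. Fix the law of $(Y,S,X)$, let $m\to\infty$ and $m/N\to0$, and take $\varepsilon=m^{-1/5}$. Then $mV^*$, $mR$ and $mR_\varepsilon$ all tend to $1/J$.

For interior $\beta$, theorems 1 and 2 now give a dichotomy. If $J=\infty$, then $\hat\tau$ converges faster than $m^{-1/2}$. If $J<\infty$, the local minimax risk is at least of order $1/m$. Finiteness of $J$ is the condition of Kipnis and Varadhan (1986) for a central limit theorem for $U$ along the chain. In contrast, $V_U$ is of order $1/m$ unless $U$ is a function of $(S,X)$.

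The faster rate can occur even though the surrogate error has the same distribution at every value of the outcome.

**Proposition 2.** Let $P(Y>y)=(1+ye^{-\beta})^{-\alpha}$ for $y\ge0$, with known $\alpha\in(0,2)$. Suppose that, unknown to the analyst, $S=Y+Z$ with $Z$ independent and standard normal. Then, uniformly over $N\ge m\ge1$,
$$V_U\asymp m^{-1},\qquad R\asymp N^{\alpha/2-1}m^{-\alpha/2}+m^{-4/(\alpha+2)} .$$

Theorem 3 applies to this example, with $h^\circ=1(Y>1)$. For $\alpha=1$, the optimal root-mean-squared error is of order $(mN)^{-1/4}+m^{-2/3}$, and $\hat\tau$ attains it.

## 5. Concluding remarks

For monotone surrogates, the integral equation behind bound (2) can be bypassed without a working model or smoothing. What limits efficiency in the setting of theorem 4 is the size of the validation sample.

The results have several restrictions. The outcome model must be correct and $w$ must be known. Theorems 1 and 2 allow continuous covariates and vector surrogates, but we have matched them only under the assumptions of theorem 3. When $w$ depends on $S$, optimality is proved only up to a constant. Finally, the block sizes were chosen to keep the proofs short, the constants are large and we have made no numerical study.

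## Appendix A

We use the following conditions, in which $L$ is a fixed constant.

*Condition 1.* The function $w$ is known and satisfies inequality (1).

*Condition 2.* The set $\mathcal B$ is a closed ball. For each $x$, the map $\beta\mapsto f(\cdot|x,\beta)$ is differentiable in $L^1(\nu)$, with derivative $\dot f=Uf$. For all $x$ and all $\beta,\beta'\in\mathcal B$,
$$\int|\dot f(y|x,\beta)|\,d\nu\le L,\qquad\int|\dot f(y|x,\beta)-\dot f(y|x,\beta')|\,d\nu\le L|\beta-\beta'|,\qquad E_\beta|U|^2\le L.$$

*Condition 3.* There is a known vector $h^\circ$, whose components have finite variation norm, such that
$$|E_\beta[h^\circ]-E_{\beta'}[h^\circ]|\ge|\beta-\beta'|/L\qquad(\beta,\beta'\in\mathcal B).$$
Both expectations use the true law of $X$.

*Condition 4.* There is no covariate, $p=1$ and $Y$ has a continuous distribution. The densities are positive on a common set, on which $\log f$ is twice differentiable in $\beta$. The score is non-decreasing in $y$, with $|U|\le L$ and $|\partial U/\partial\beta|\le L$.

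Define the norm $|u|_P$ by $|u|_P^2=P\varphi_u^2/N+\lambda^2\|u\|^2$. Note that $|\varphi_u|\le\|u\|/\rho$ and $\lambda\le m^{-1/2}$. By condition 3, the matrix $E[h^\circ U^{\rm T}]$ has least singular value at least $1/L$. Consequently, for every $e\in\mathbb R^p$ there is a linear combination $h_e$ of the components of $h^\circ$ with
$$D(h_e)=e,\qquad\|h_e\|\le C|e|,\qquad|(h_e,0)|_P\le C|e|m^{-1/2}. \tag{6}$$

Two standard facts will be needed. First, for a fixed function $G$, an average $P_n$ of $n$ independent observations and $2\le j\le8$,
$$E\Big[\sup_A|(P_n-P)(G1_A)|^j\Big]\le Cn^{-j/2}P|G|^j, \tag{7}$$
where $A$ ranges over rectangles. The bound $Cn^{-j/2}$ also holds for a uniformly bounded class that is uniformly Lipschitz in a parameter in $\mathcal B$. Both statements follow from theorem 2.14.1 of van der Vaart and Wellner (1996).

Second, suppose that $NH^2(P,P')\le b\le N$. By Le Cam's inequality, the minimum of the two $N$-fold product measures has mass at least
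$$\tfrac12\{1-b/(2N)\}^{2N}\ge4^{-b}/2.$$
Every estimator $T$ therefore satisfies
$$\max\{\operatorname{MSE}_P(T),\operatorname{MSE}_{P'}(T)\}\ge4^{-b}\{\tau(P)-\tau(P')\}^2/8. \tag{8}$$

**Lemma 1.** Condition on the first part of the sample. Let $\sigma$ be uniform on $\{+,-\}^k$ and independent of the data. Suppose that $u_\sigma$ depends on the second part only through the blocks $(l,\sigma_l)$, $l\le k$, and put $B^2=E\|u_\sigma\|^2$. Then
$$E[P\varphi_{\hat u}^2]\le E\Big[\sum_{l=1}^k\omega_lP_{l,\sigma_l}\varphi_{u_\sigma}^2\Big]+\frac{CB^2}{\varepsilon n\rho^2}.$$

*Proof.* We may assume that $B<\infty$. Let $u_l$ be the average of $u_\sigma$ over $\sigma_{l+1},\ldots,\sigma_k$, so that $u_0=\hat u$. Put
$$a_l=E[P\varphi_{u_l}^2],\qquad b_l=E[P_{l,\sigma_l}\varphi_{u_\sigma}^2].$$
Let $u'$ be obtained from $u_l$ by reversing $\sigma_l$. Then $u_{l-1}=(u_l+u')/2$, and $u'$ has the same distribution as $u_l$. Hence
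$$a_{l-1}=\tfrac12a_l+\tfrac12E[P(\varphi_{u_l}\varphi_{u'})].$$
Moreover,
$$P(\varphi_{u_l}\varphi_{u'})\le\tfrac12P_{l,\sigma_l}\varphi_{u_l}^2+\tfrac12P_{l,\sigma_l}\varphi_{u'}^2+\|u_l\|\sup_{\|u\|\le1}|(P_{l,\sigma_l}-P)(\varphi_{u'}\varphi_u)|.$$

By Jensen's inequality, the first term has mean at most $b_l/2$. Given $\sigma$, the pair $u'$ is independent of block $(l,\sigma_l)$, so the second term has mean $a_l/2$.

By linearity, the supremum in the third term may be restricted to the pairs $(1_A,0)$ and $(0,1_A)$. Apply inequality (7) conditionally, with $G=\varphi_{u'}\delta/w$ and with $G=\varphi_{u'}(1-\delta/w)$. Since $E\|u_l\|^2\le B^2$, the Cauchy–Schwarz inequality bounds the mean of the third term by
$$CB\{a_l/(n_l\rho^2)\}^{1/2}\le2\varepsilon a_l+CB^2/(\varepsilon n_l\rho^2).$$

Combining these bounds gives
$$a_{l-1}\le\theta a_l+b_l/4+CB^2/(\varepsilon n_l\rho^2).$$
Now $\theta\le0.8$, $n_l\ge0.9^ln/40$ and $0.9^k\le23/n$. Thus $\sum_l\theta^{l-1}/n_l\le C/n$ and $\theta^ka_k\le CB^2/(n\rho^2)$. Iterating the recursion proves the lemma. ∎

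**Lemma 2.** Let
$$r=|\tilde\beta-\beta|+\sup_{\|h\|\le1}|\tilde D(h)-D(h)|.$$
Under conditions 1–3, $E[r^8]\le C(\varepsilon m)^{-4}$.

*Proof.* By condition 3 and the definition of $\tilde\beta$,
$$|\tilde\beta-\beta|\le2L\Big\{|(P_n-P)(\delta h^\circ/w)|+\sup_b|(P_n-P)E_b[h^\circ|X]|\Big\}.$$
The summands in the first term are bounded by $C/\rho$ and have variance at most $C/\rho$. Since $n\rho\ge\varepsilon m/2\ge1$, Rosenthal's inequality bounds its eighth moment by $C(\varepsilon m)^{-4}$. The second term involves a bounded Lipschitz class, so its eighth moment is at most $Cn^{-4}$.

Replacing $\tilde\beta$ by $\beta$ in $\tilde D(h)$ changes it by at most $L\|h\||\tilde\beta-\beta|$. For a co-ordinate $\dot f_j$, draw $Y^*$ given $X$ with density proportional to $|\dot f_j|$, and put
$$G=\operatorname{sgn}\{\dot f_j(Y^*|X,\beta)\}\int|\dot f_j|\,d\nu,$$
with $G=0$ if the integral vanishes. Then $|G|\le L$ and $\int h\dot f_j\,d\nu=E[Gh(Y^*,X)|X]$. Jensen's inequality and inequality (7) bound the eighth moment of the remaining supremum by $Cn^{-4}$. ∎

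### A.1. Proof of theorem 1

Put $z=(\varepsilon m)^{1/2}r$, so that $E[z^8]\le C$. Let $\Omega=\{r\le r_0\}$. If the constant $r_0$ is sufficiently small, expression (6) holds on $\Omega$ with $\tilde D$ in place of $D$.

Take any $u$ with $D(h)=c$. Then $|\tilde D(h)-c|\le r\|u\|$. On $\Omega$ we can therefore correct $u$ to a pair $\tilde u$ that satisfies the constraint in problem (3), with
$$|\tilde u|_P\le|u|_P+Cr\|u\|m^{-1/2}\le(1+C\varepsilon z)|u|_P .$$
Let $E_1$ denote expectation given the first part. Comparing $u_\sigma$ with $\tilde u$ and taking the infimum over $u$ gives, on $\Omega$,
$$E_1[F_\sigma(u_\sigma)]\le(1+C\varepsilon)(1+C\varepsilon z)^2R_\varepsilon .$$
After division by $N$, the remainder in lemma 1 is at most $C\varepsilon^2\lambda^2B^2$. That lemma and the convexity of the norm give
$$E_1[|\hat u|_P^2]\le(1+C\varepsilon)(1+C\varepsilon z)^2R_\varepsilon . \tag{9}$$

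Next condition on the first two parts. Since $\tilde D(\hat h)=c$, the bias of expression (4) is
$$\tilde D(\hat h)^{\rm T}(\tilde\beta-\beta)-(E_{\tilde\beta}[\hat h]-E_\beta[\hat h]).$$
By condition 2, its absolute value is at most $C\|\hat u\|r^2$. Since $E[\varphi_{\hat u}|X]=E_\beta[\hat h|X]$, the variance is at most
$$(P\varphi_{\hat u}^2+C\|\hat u\|^2r^2)/(N-2n).$$
Projection cannot increase the error. The conditional mean-squared error is thus at most
$$(1+C\varepsilon+C\varepsilon^3z^2+C\varepsilon^2z^4)|\hat u|_P^2 .$$
By inequality (9) and the moment bound on $z$, the event $\Omega$ contributes at most $(1+C\varepsilon)R_\varepsilon$.

The loss is bounded, so the complement of $\Omega$ contributes at most $C(\varepsilon m)^{-4}$. Because $1=|D(h)|\le L\|h\|$, we have $R_\varepsilon\ge\lambda^2/L^2$. This contribution is therefore at most $Cm^{-2}R_\varepsilon\le C\varepsilon R_\varepsilon$. ∎

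### A.2. Proof of theorem 2

Regard $R$ as a function $R(e)$ of the right-hand side of the constraint $D(h)=e$. Its square root is a norm on $\mathbb R^p$, and the functions $h_e$ show that $R(e)\le C|e|^2/m$. Choose a supporting vector $v$ at $c$, so that
$$v^{\rm T}c=R^{1/2},\qquad|v^{\rm T}e|\le R(e)^{1/2}\quad(e\in\mathbb R^p).$$
In particular, $|v|\le Cm^{-1/2}$.

For general $w$ we have $Q(h)=E[hMh]$, where $M$ is the bounded self-adjoint operator
$$Mh=h+E[(w^{-1}-1)(h-E[h|S,X])|Y,X].$$
The functional $2v^{\rm T}D(h)-Q(h)$ is continuous and strongly concave on $L^2$. Let $h$ be its maximizer subject to $|h|\le\rho$, and put $\zeta=v^{\rm T}U-Mh$. Optimality gives $E[\zeta(h'-h)]\le0$ whenever $|h'|\le\rho$. Hence $E[\zeta h]=\rho E|\zeta|$, and
$$a:=Nv^{\rm T}D(h)=NQ(h)+mE|\zeta|.$$
The choice of $v$ also gives $a^2\le NQ(h)+1\le a+1$. It follows that
$$Q(h)\le2/N,\qquad E|\zeta|\le2/m. \tag{10}$$

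We build an alternative in two steps. Put $\psi=E[h|S,X]$, $u=(h,\psi)$ and
$$\xi=h-E[h|X]+(w^{-1}-1)(h-\psi).$$
Then $E[\xi|X]=0$ and $|\xi|\le2\rho/w\le2$. For $0<z\le\frac12$, multiply the law of $(Y,S,X)$ by $1+z\xi$ and call the result $P_z$. The law of $X$ is unchanged. The likelihood ratio for one observation is $1+z(\varphi_u-E[h|X])$, so
$$H^2(P,P_z)\le z^2Q(h)\le2z^2/N.$$

Since $E[\zeta|X]=-E[h|X]$, the conditional density of $Y$ under $P_z$ is
$$f(y|x,\beta)\{1+z(v^{\rm T}U-\zeta+E[\zeta|X])\}.$$
For a small constant $z$ we have $\beta+zv\in\mathcal B$. By condition 2 and expression (10), the $L^1$-distance between this density and $f(\cdot|x,\beta+zv)$, averaged over $X$, is at most
$$2zE|\zeta|+Lz^2|v|^2\le Cz/m.$$

Now use a maximal coupling given $X$ to replace $Y$ by an outcome with density $f(\cdot|X,\beta+zv)$, leaving $(S,X)$ unchanged. The resulting law $P'$ belongs to the model, because the surrogate law is unrestricted. An observation is altered only if $Y$ changes and $\delta=1$, which has probability at most $\kappa\rho Cz/m$. Hence $H^2(P_z,P')\le Cz/N$.

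A sufficiently small constant $z$ thus places $P'$ in $\mathcal N(P)$. The two targets differ by $zR^{1/2}$, and inequality (8) completes the proof. ∎

### A.3. Proof of theorem 3

We may take $c=1$. We first show that $R_\varepsilon\le CR$. Let $Q_\rho$ be $Q$ with $w$ replaced by $\rho$. Writing $\psi=E[h|S,X]$, we have
$$Q(h)=E[\psi^2]+E[(h-\psi)^2/w],$$
so $Q\le Q_\rho\le\kappa Q$.

Take a bounded $h_1$ with $D(h_1)=1$, and put $B=\|h_1\|_\infty$ and $q=Q_\rho(h_1)$. Let $h$ maximize $2qD(h)-Q_\rho(h)$ subject to $|h|\le B$. Comparison with $h_1$ gives $2qD(h)\ge q+Q_\rho(h)$. Therefore
$$D(h)\ge\tfrac12,\qquad Q_\rho(h)/D(h)^2\le q. \tag{11}$$
By equation (5), the first-order condition for $h$ is
$$h=[\rho qU+(1-\rho)Kh]_B,$$
where $[\cdot]_B$ denotes truncation to $[-B,B]$.

The right-hand side is a contraction both in $L^2$ and in the supremum norm. Because $P$ is monotone, this contraction preserves monotonicity in $y$ in the direction of $U(\cdot,x)$, for each $x$. Iteration from 0 shows that $h$ is monotone in $y$. Then $\psi=E[h|S,X]$ is monotone in $s$. As $X$ has finitely many values, $\|(h,\psi)\|\le CB$. Dividing this pair by $D(h)$, applying expression (11) and taking the infimum over $h_1$ proves that $R_\varepsilon\le CR$.

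Next let $P'\in\mathcal N(P)$ have parameter $\beta'$. For any pair $u$, the triangle inequality gives
$$(P'\varphi_u^2)^{1/2}\le(P\varphi_u^2)^{1/2}+\|u\|/(\rho N^{1/2}),$$
so $|u|_{P'}\le C|u|_P$. For any function $G$ of one observation,
$$|P'G-PG|\le H(P,P')\{(PG^2)^{1/2}+(P'G^2)^{1/2}\}.$$
Applying this to the components of $\delta h^\circ/w$, and using condition 3, gives $|\beta'-\beta|\le Cm^{-1/2}$.

The value of $D(h)$ therefore changes by at most $C\|u\|m^{-1/2}$ between $P$ and $P'$. By expression (6), restoring the constraint costs at most $C\|u\|/m\le C|u|_P$ in norm. Hence $R_\varepsilon(P')\le CR_\varepsilon(P)\le CR$. Theorem 1 at $P'$ and theorem 2 at $P$ finish the proof. ∎

### A.4. Proof of theorem 4

*Part (a).* Since $N\ge m$, the stated $\varepsilon$ satisfies $m\ge\varepsilon^{-4}$. Put
$$\mathcal I=E[U(M^{-1}U)^{\rm T}],\qquad\gamma=\mathcal I^{-1}c.$$
The infimum (2) is reached at $h=\gamma^{\rm T}M^{-1}U$, and $NV^*=c^{\rm T}\mathcal I^{-1}c$. Condition 3 bounds the eigenvalues of $E[UU^{\rm T}]$ away from 0, and $\mathcal I\ge\rho E[UU^{\rm T}]$. Hence $|\gamma|^2\le CNV^*/\rho$.

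Each co-ordinate of $U$ is a difference of two uniformly bounded functions that are non-decreasing in $y$. By equation (5), $M^{-1}$ is an average of powers of $K$, so it preserves monotonicity and bounds. The pair $u=(h,E[h|S,X])$ therefore has $\|u\|\le C|\gamma|$, and
$$R_\varepsilon\le V^*+C\lambda^2|\gamma|^2\le V^*\{1+CN^2/(\varepsilon^4m^3)\}. \tag{12}$$
Theorem 1 gives part (a).

*Part (b), upper bound.* Take $\varepsilon=1/20$. When $p=1$ we have $|\gamma|=NV^*$, and expression (6) gives $R_\varepsilon\le C/m$. Together with the first inequality in expression (12), this yields
$$\frac{R_\varepsilon}{V^*}\le1+C\min\left(\frac{N^2V^*}{m^2},\frac1{mV^*}\right)\le1+\frac{CN}{m^{3/2}} .$$
Theorem 1 now gives the upper bound.

*Part (b), lower bound.* Let $\beta_0$ be the centre of $\mathcal B$, let $I_0=E_{\beta_0}[U^2]$ and let $U_+>0$ be the essential supremum of the score at $\beta_0$. Write $\beta=\beta_0+zm^{-1/2}$. For bounded $z$, condition 4 gives $f(y|\beta)/f(y|\beta_0)=1+O(m^{-1/2})$ uniformly in $y$.

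We shall use the prior density $q(z)=A^{-1}\cos^2\{\pi z/(2A)\}$ on $[-A,A]$. Let $\Delta$ be the score for $z$ from the whole sample, with the law of $S$ given $Y$ held fixed. Put $W=\Delta+q'/q$. For any bounded estimator $\hat z$, integration by parts gives
$$E[(\hat z-z)W]=1,\qquad E[W^2]=E[\Delta^2]+\pi^2/A^2. \tag{13}$$
These are the identities behind the van Trees inequality (Gill and Levit, 1995). Estimators may be assumed bounded, by projection onto $\mathcal B$.

First take $S$ constant. Then $E[\Delta^2]\to I_0$ and $mV^*\to1/I_0$. Applying the Cauchy–Schwarz inequality to expression (13) and letting $A\to\infty$ shows that
$$\liminf_{m\to\infty}\Gamma(m,N)\ge1. \tag{14}$$

Now take $S=1(Y>y)$, which is monotone. Write $t=P_\beta(Y>y)$ and
$$a=\frac{\partial t/\partial\beta}{t(1-t)}=\frac{E_\beta[U|Y>y]}{1-t}.$$
If $t\to0$ and $z$ stays bounded, then $a\to U_+$. Here $K$ is a projection and $KU=a(S-t)$, so
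$$1/V^*=N\{\rho E[U^2]+(1-\rho)a^2t(1-t)\}\ge Na^2t(1-t). \tag{15}$$
Thus $1/V^*$ is also the Fisher information of the sample when $y$ is fixed. The score of one observation in that model is $\delta U+(1-\delta)a(S-t)$.

Consider $z=0$ and $z=1$, choosing the cut-off in each case so that $t=m^{-1/2}$. The interval between the two cut-offs has probability $O(1/m)$. The two laws of $(Y,S)$ therefore have squared Hellinger distance $O(1/m)$, and the two laws of $S$ coincide. Hence $NH^2=O(1)$. By inequality (8), every estimator has mean-squared error at least $1/(Cm)$ at one of the two laws. By expression (15), $V^*\le Cm^{1/2}/N$ at both. This gives
$$\Gamma(m,N)\ge N/(Cm^{3/2}), \tag{16}$$
which together with inequality (14) proves the lower bound.

*Part (b), the exact threshold.* Sufficiency follows from part (a) and inequality (14). For necessity we use the principle, due to Hájek (1972), that a locally minimax estimator of a scalar parameter must be approximately linear in the score.

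Suppose that $\Gamma(m,N)\to1$ but $N/m^{3/2}\not\to0$. By inequality (16), we may pass to a subsequence on which $N/m^{3/2}\to b\in(0,\infty)$. Then $\rho\to0$. Choose estimators whose worst case ratio of mean-squared error to $V^*$ tends to 1, and let $\hat z$ be the corresponding estimators of $z$.

Fix cut-offs $y_0$ and $y_1$ by
$$P_{\beta_0}(Y>y_j)=m^{-1/2}+j/m,\qquad j=0,1.$$
Let $t_j$, $a_j$ and $\Delta_j$ be the associated quantities at $z$. Uniformly over $|z|\le A$,
$$m^{1/2}t_j\to1,\qquad m(t_1-t_0)\to1,\qquad a_j\to U_+.$$
By expression (15), the information for $z$ tends to $I_1=I_0+bU_+^2$ under either cut-off. The risk of $\hat z$ is accordingly at most $1/I_1+o(1)$.

Let $\mu_j$ be the joint law of $z$ and the sample under cut-off $y_j$ and prior $q$. Expanding the square and using expression (13) gives
$$E_{\mu_j}[\{I_1(\hat z-z)-W\}^2]\le\pi^2/A^2+o(1).$$
Since $q'/q$ has $L^2$-norm $\pi/A$,
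$$\|I_1(\hat z-z)-\Delta_j\|_{L^2(\mu_j)}\le2\pi/A+o(1).$$
Let $\mu$ be the minimum of the measures $\mu_0$ and $\mu_1$. The triangle inequality yields
$$\|\Delta_0-\Delta_1\|_{L^2(\mu)}\le4\pi/A+o(1). \tag{17}$$

At each $z$, the two laws of one observation satisfy
$$NH^2\le2N\rho(t_1-t_0)+\frac{N(t_1-t_0)^2}{t_0(1-t_0)}\to2+b .$$
So $\mu$ eventually has mass at least $\eta=4^{-3-b}/2$, which does not depend on $A$. However,
$$\Delta_0-\Delta_1=m^{-1/2}\sum_{i=1}^N(1-\delta_i)\{(a_0-a_1)(S_i-t_0)+a_1(t_1-t_0)\}.$$
Under $\mu_0$, the first term in braces contributes a variable with mean 0 and variance $o(Nm^{-3/2})=o(1)$. The second contributes $bU_++o_p(1)$. Since $\mu\le\mu_0$, inequality (17) forces
$$bU_+\eta^{1/2}\le4\pi/A.$$
This is false for large $A$, which proves necessity. ∎

*The normal location model.* Let $Y\sim N(\beta,1)$, and let $\bar U$ be $U$ truncated at $\pm2(\log N)^{1/2}$. Then $E[(U-\bar U)^2]=o(\rho)$. Put $h=M^{-1}\bar U$. Because $M^{-1}\le I$ and $\mathcal I\ge\rho$, both $D(h)$ and $Q(h)$ equal $\mathcal I\{1+o(1)\}$, uniformly over surrogate laws. For monotone laws, the argument for expression (12), applied to $h/D(h)$, gives
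$$R_\varepsilon/V^*\le1+o(1)+CN^2\log(N)/(\varepsilon^4m^3).$$
The claim after theorem 4 follows from theorem 1 with $\varepsilon=\{N^2\log(N)/m^3\}^{1/5}$.

### A.5. Proof of proposition 1

By equation (5),
$$1/(mV^*)=\sum_{j\ge0}(1-\rho)^jE[UK^jU].$$
The terms are non-negative, so $mV^*\to1/J$.

We have $m\lambda^2\to0$. For a fixed pair $u$ with $\|u\|<\infty$, it follows that $m|u|_P^2\to E[(h-\psi)^2]$. Finite sums of rectangle indicators are dense in $L^2$, so
$$\limsup mR_\varepsilon\le\inf_{D(h)=1}E[\operatorname{var}(h|S,X)].$$
For every $\rho'\in(0,1)$, the right-hand side is at most
$$\inf_{D(h)=1}\rho'Q_{\rho'}(h)=\Big\{\sum_{j\ge0}(1-\rho')^jE[UK^jU]\Big\}^{-1}.$$
Let $\rho'\to0$ and use $V^*\le R\le R_\varepsilon$. ∎

### A.6. Proof of proposition 2

The score is bounded and strictly increasing, and it is not a function of $S$. Hence $V_U\asymp1/m$.

For the upper bound on $R$, take $\ell\ge1$ and put $h(y)=\min(y/\ell,1)^2$ and $\psi(s)=h\{\max(s,0)\}$. Then
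$$D(h)=E[Yh'(Y)]\ge\ell^{-\alpha}/C,\qquad E[h^2]\le C\ell^{-\alpha}.$$
Also $|h-\psi|\le|Z|\{2\min(Y,\ell)+|Z|\}/\ell^2$, so $E[(h-\psi)^2]\le C\ell^{-2-\alpha}$. Dividing by $D(h)$ gives
$$R\le C(\ell^\alpha/N+\ell^{\alpha-2}/m+\ell^{2\alpha}/m^2).$$
The choice $\ell=\min\{(N/m)^{1/2},m^{1/(\alpha+2)}\}$ gives the order stated.

For the lower bound, take any bounded $h$ with $D(h)=1$. Put
$$A_j=[j,j+1),\qquad h_j=E[h|Y\in A_j],\qquad\mathcal E=E[\operatorname{var}(h|S)].$$
Note that $P(Y\in A_j)\asymp(1+j)^{-\alpha-1}$. For $s\in A_j$ and $y\in A_j\cup A_{j+1}$, the joint density is at least $f(y|\beta)/C$. Integrating $(h-E[h|S])^2$ over these disjoint regions gives
$$\sum_{j\ge0}(1+j)^{-\alpha-1}\{\operatorname{var}(h|Y\in A_j)+(h_{j+1}-h_j)^2\}\le C\mathcal E. \tag{18}$$

Given $\ell\ge1$, choose an integer $l\in[\ell,2\ell]$ that minimizes $|h_l|$. Then $h_l^2\le C\ell^\alpha E[h^2]$. Since $E[U]=0$, summation by parts gives
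$$1=\sum_{j<l}E[(h-h_j)U1(Y\in A_j)]+\sum_{j<l}(h_{j+1}-h_j)E[U1(Y\ge j+1)]+E[(h-h_l)U1(Y\ge l)].$$
We have $|E[U1(Y\ge j+1)]|\le C(1+j)^{-\alpha}$. By inequality (18) and the Cauchy–Schwarz inequality, the two sums are at most $C\mathcal E^{1/2}\ell^{1-\alpha/2}$ in absolute value. The last term is at most
$$C\min\{\|h\|_\infty\ell^{-\alpha},(E[h^2])^{1/2}\ell^{-\alpha/2}\}.$$

Put $T^2=Q(h)/N+\|h\|_\infty^2/m^2$. Then $\mathcal E\le mT^2$, $E[h^2]\le NT^2$ and $\|h\|_\infty\le mT$. Hence
$$1/T\le C\{m^{1/2}\ell^{1-\alpha/2}+\min(m\ell^{-\alpha},N^{1/2}\ell^{-\alpha/2})\}.$$
Taking $\ell=(N/m)^{1/2}$ gives $T^2\ge N^{\alpha/2-1}m^{-\alpha/2}/C$. Taking $\ell=m^{1/(\alpha+2)}$ gives $T^2\ge m^{-4/(\alpha+2)}/C$. ∎
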